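# Random Composition Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a typical composition system carries a compositional probability measure. We consider binary rules with finitely many terminals and types. The values of the binding functions are drawn independently, with laws depending only on the label, and we condition on there being infinitely many objects. We determine the almost sure domain of convergence of the associated series, and find that it is closed. With one nonterminal type, a compositional measure exists exactly when the probability of that type is at most a random threshold, which is less than 1 and satisfies an explicit equation. The measure at the threshold is either diffuse, with an $n^{-3/2}$ law for the sizes of objects, or frozen. Both cases occur. When binding values are uniformly distributed, almost no infinite system has a compositional measure for all observable measures. For one terminal, two labels and sufficiently sparse rules, such systems have positive probability.

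## 1 Introduction

A composition system builds objects from terminals by rules that say which objects may be joined. Unlike the productions of a context-free grammar, the rules may inspect the whole of the objects being joined. Geman, Potter and Chi [8] define a probability measure on objects by prescribing the frequencies of their types, the "observable measure", and by requiring the parts of an object to be independent except for the condition that they bind. This leads to nonlinear equations which may have no solution.

Because the observable measure comes from data, Chi [2, Chapter 3] looked for conditions on the rules that guarantee a solution. Let us call a system *good* if it has a solution for every observable measure. Chi proved that a system is good if the objects of each type have bounded height and boundedly many daughters. A second existence theorem, for finitely many nonterminal types, has as its main hypothesis that certain power series have open domains of convergence. The same chapter exhibits good infinite systems, such as the balanced binary trees, and a context-free system that is not good.

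These examples are highly structured, and they suggest a question: What happens for a typical rule? We study it for binary rules with finitely many terminals and types, letting each pair of objects bind independently of all other pairs. On the event that there are infinitely many objects, the domain of convergence is almost surely closed and not open, so neither existence theorem applies. Nevertheless, for one nonterminal type the question has an exact answer. Let $\theta$ be the probability that a pair binds, and fix the relative frequencies of the terminals. A compositional measure $P$ exists if and only if the prescribed probability of composite objects is at most a threshold $p_c<1$. The threshold is reached exactly when

$$\inf_{0<\beta\le1}\ 2\theta Z_S^{\beta}\sum_\omega P(\omega)^\beta=1,$$

where $\log Z_S$ is the description length saved by one composition. One consequence concerns the motivation given in [2] for these measures: in this model, composition can shorten descriptions if and only if $\theta<1/2$.

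We know of no earlier work on random binding functions. The nearest model is DeGiuli's random language model [3, 9], in which finitely many context-free productions receive random weights. An infimum of the above form is familiar from the theorem of Lyons and Pemantle [11] on sums of products of independent weights along a tree, and from the freezing of directed polymers found by Derrida and Spohn [4]. Our divergence proof uses embedded Galton–Watson processes in the manner of Biggins [1].

The new difficulty is that the system generates its own step distribution, and that parts are re-used. Averaging over the rules therefore gives the wrong answer. With one terminal and one nonterminal type, a tree is an object with probability $\theta^k$, where $k$ is the number of its *distinct* composite subtrees. The average of $k$ over trees with $n$ leaves is $o(n)$ [6]. Hence the expected number of objects with $n$ leaves is $4^{n-o(n)}$ for every $\theta$, whereas the true growth rate is random and smaller (Example 1).

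The paper is organized as follows. §2 sets up the model and §3 describes the domain of convergence. §4 and §5 treat one nonterminal type. §6 treats several, for which we obtain an almost sure obstruction and an exception to it, but not a complete classification. The longer probabilistic arguments are in the Appendix.

## 2 Definitions and Notations

We use the formalism of [2, §3.2], restricted to binary rules.

**Convention.** Powers of vectors are taken coordinatewise, and $Z'>Z$ means strict inequality in every coordinate.

**Definition 1.** Let $T$ and $N$ be finite non-empty sets of *terminals* and *labels*. Let $\Theta$ be the set of finite ordered binary trees with leaves in $T$ and other nodes labeled by $N$. The tree with root label $l$ and daughters $\alpha,\alpha'$ is written $l(\alpha,\alpha')$. The *size* $n(\omega)$ of a tree is its number of leaves.

For each $l\in N$, let $\mathcal S_l$ be a finite non-empty set of *attributes*, with $0\notin\mathcal S_l$. A *composition system* is a family of *binding functions* $B_l:\Theta^2\to\mathcal S_l\cup\{0\}$. Its set of *objects* $\Omega$ is the smallest set that contains $T$ and contains $l(\alpha,\alpha')$ whenever $\alpha,\alpha'\in\Omega$ and $B_l(\alpha,\alpha')\ne0$. The *type* of this object is $(l,B_l(\alpha,\alpha'))$, and a terminal is its own type. We write
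$$\mathcal N=\{(l,b):l\in N,\ b\in\mathcal S_l\},\qquad \mathcal T=T\cup\mathcal N,$$
and $\Omega_t$ for the set of objects of type $t$.

**Definition 2.** An *observable measure* is a strictly positive probability measure $Q$ on $\mathcal T$. A probability measure $P$ on $\Omega$ is *compositional* for $Q$ if $P(\Omega_t)=Q(t)$ for all $t$ and, for $\omega=l(\alpha,\alpha')$ of type $t=(l,b)$,

$$P(\omega)=Z_tP(\alpha)P(\alpha'),\qquad Z_t=\frac{Q(t)}{(P\times P)\{(\gamma,\gamma')\in\Omega^2:B_l(\gamma,\gamma')=b\}}.\tag{2.1}$$

The system is *good* if every observable measure has a compositional measure.

**Remark 1.** Let $f(t;\omega)$ be the number of nodes of $\omega$ of type $t$. For $Z\in(0,\infty)^{\mathcal T}$, the *weight* of $\omega$ is $Z^{f(\omega)}=\prod_tZ_t^{f(t;\omega)}$. By induction on size, as in [2, §3.3], the compositional measures for $Q$ are exactly the measures $P(\omega)=Z^{f(\omega)}$ for which

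$$Z_\tau=Q(\tau)\quad(\tau\in T),\qquad \sum_{\omega\in\Omega_t}Z^{f(\omega)}=Q(t)\quad(t\in\mathcal N).\tag{2.2}$$

**Definition 3.** Fix numbers $\theta_t>0$, $t\in\mathcal N$, with $\sum_b\theta_{(l,b)}<1$ for each $l$. In the *random composition system*, the variables $B_l(\alpha,\alpha')$, for $l\in N$ and $\alpha,\alpha'\in\Theta$, are independent, and each equals $b\in\mathcal S_l$ with probability $\theta_{(l,b)}$. The symbols $\mathbb P$ and $\mathbb E$ refer to this randomness. We let $\mathcal F_n$ be the $\sigma$-field generated by the variables with $n(\alpha)+n(\alpha')\le n$, and $I$ the event that $\Omega$ is infinite.

**Definition 4.** For $Z\in(0,\infty)^{\mathcal T}$, put

$$W(Z)=\sum_{\omega\in\Omega}Z^{f(\omega)},\qquad z(Z)=\sum_{t\in\mathcal N}\theta_tZ_t,\qquad m(Z)=2z(Z)W(Z).$$

The *domain of convergence* is $D=\{Z:W(Z)<\infty\}$. Topological terms refer to the space $(0,\infty)^{\mathcal T}$. We write $a_n=a_n(Z)$ for the total weight of the objects of size $n$, and
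$$\bar a_n=z(Z)\sum_{i+j=n}a_ia_j.$$

**Remark 2.**

1. Weights increase with $Z$. So $Z$ is interior to $D$ if and only if some $Z'>Z$ lies in $D$.
2. For $0<\beta\le1$ we have $W(Z)\le W(Z^\beta)^{1/\beta}$. Thus $Z^\beta\in D$ implies $Z\in D$.
3. Let $u=\sum_{\tau\in T}Z_\tau$ and $y=\sum_{t\in\mathcal N}Z_t$. Then
$$4uy\le1\quad\Longrightarrow\quad W(Z)\le2u.\tag{2.3}$$
This follows by induction on height, since $u+y(2u)^2\le2u$.
4. The objects of size at most $n$, with their types, are determined by $\mathcal F_n$. Hence, for fixed $Z$ and $n\ge2$,
$$\mathbb E[a_n\mid\mathcal F_{n-1}]=\bar a_n.\tag{2.4}$$
5. Almost surely on $I$, every type occurs. Indeed, an object $\omega$ of size $n$ supplies variables $B_l(\omega,\tau)$ independent of $\mathcal F_n$, and the conditional Borel–Cantelli lemma applies.

## 3 The Domain of Convergence

Think of joining a large object to a smaller one, on either side. The mean total weight of the results, relative to the weight of the large object, is approximately $m(Z)$. Our basic result says that this quantity, evaluated at the powers of $Z$, determines $D$.

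**Proposition 1.** Almost surely on $I$, the following hold simultaneously for all $Z$.

1. $Z\in D$ if and only if $m(Z^\beta)\le1$ for some $\beta\in(0,1]$.
2. $Z$ is interior to $D$ if and only if $m(Z^\beta)<1$ for some $\beta\in(0,1]$.

Moreover, $D$ is closed.

The proof is given in the Appendix.

Fix the terminal coordinates of $Z$. The resulting section of $D$ is closed, and it is non-empty by (2.3). On $I$ it omits all vectors with large nonterminal coordinates. Therefore it is not open, and the hypothesis of [2, Proposition 5] fails almost surely on $I$, for every observable measure.

For examples we need to know that the random system can imitate a given one. The following lemma, also proved in the Appendix, shows in particular that $\mathbb P(I)>0$.

**Lemma 1.** Let $\Omega^0$ be the set of objects of a non-random system with the same terminals, labels and attribute sets. Suppose $\Omega^0$ is infinite, and let $m^0$ be the function $m$ computed from it. Let $A_n$ be the event that $\Omega$ and $\Omega^0$ have the same objects of size at most $n$, with the same types. Then $\mathbb P(A_n)>0$. As $n\to\infty$ through the sizes of members of $\Omega^0$,

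1. $\mathbb P(I\mid A_n)\to1$;
2. if $m^0(Z)<1$, then $\mathbb P\big(\sum_{i>n}a_i(Z)>\epsilon\mid A_n\big)\to0$ for every $\epsilon>0$.

## 4 Existence for One Nonterminal Type

In this section and the next, $\mathcal N=\{S\}$ and $\theta=\theta_S$. We write an observable measure as

$$Q(S)=p,\qquad Q(\tau)=(1-p)q(\tau),$$

where $0<p<1$ and $q$ is a positive probability vector on $T$. For a compositional measure $P$ with vector $Z$, put

$$\phi(\beta)=m(Z^\beta)=2\theta Z_S^\beta\sum_{\omega\in\Omega}P(\omega)^\beta .$$

**Proposition 2.** Almost surely on $I$, for every $q$ there is $p_c=p_c(q)\in(0,1)$ such that a compositional measure exists if and only if $p\le p_c$. The measure is then unique, $Z_S$ is strictly increasing in $p$, and

$$\inf_{0<\beta\le1}\phi(\beta)\le1,\quad\text{with equality if and only if }p=p_c.\tag{4.1}$$

In particular, the system is not good.

**Proof.** Let $q^*(\omega)$ be the product of $q$ over the leaves of $\omega$, and let

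$$G(x)=\sum_{\omega\in\Omega}q^*(\omega)\,x^{n(\omega)-1}.$$

This is the value of $W$ at the vector with terminal coordinates $q$ and remaining coordinate $x$. The radius of convergence $\rho$ of $G$ is positive by (2.3). It is finite, because the terms do not tend to 0 at $x=1/\min q$. Since $D$ is closed, $G(\rho)<\infty$. So $G$ increases strictly and continuously from 1 to $G(\rho)$ on $[0,\rho]$, and is infinite beyond $\rho$.

Set $Z_\tau=Q(\tau)$ and $x=(1-p)Z_S$. Then $Z^{f(\omega)}=(1-p)q^*(\omega)x^{n(\omega)-1}$, and (2.2) becomes

$$(1-p)\,G(x)=1.$$

This equation is solvable exactly when $p\le p_c=1-1/G(\rho)$. The solution $x$ is unique and increases strictly with $p$, as does $Z_S=xG(x)$.

Replacing $Z$ by $cZ$ multiplies the weight of $\omega$ by $c^{2n(\omega)-1}$. So $Z$ is interior to $D$ exactly when $x<\rho$, that is, when $p<p_c$. Now (4.1) follows from Proposition 1. □

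Let $Z_c=Z_c(q)$ be the value of $Z_S$ at $p=p_c$. By (2.1), the description length $-\log P(\omega)$ of a composite object is smaller than the total for its two daughters by exactly $\log Z_S$. Thus $\log Z_c$ is the largest saving available.

**Corollary 1.** Almost surely on $I$, for every $q$ we have $Z_c\ge1/(2\theta)$, with equality when $\theta\ge1/2$. Hence composition shortens descriptions for some $p$ if and only if $\theta<1/2$.

**Proof.** At $p_c$, (4.1) gives $2\theta Z_c=\phi(1)\ge1$. By Proposition 1, $\phi(\beta)\le1$ for some $\beta\in(0,1]$. Since $\sum P(\omega)^\beta\ge1$, this gives $Z_c^\beta\le1/(2\theta)$. If $\theta\ge1/2$, then $Z_c\le1$, and so $Z_c\le Z_c^\beta\le1/(2\theta)$. □

## 5 The Critical Distribution

Let $P$ now be the compositional measure at $p=p_c$, so that $a_n$ is the probability of size $n$. Let $H=-\sum P(\omega)\log P(\omega)$ be its entropy. We call $P$ *diffuse* if $H>\log Z_c$, and *frozen* otherwise.

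**Proposition 3.** Almost surely on $I$, the following hold for every $q$.

1. If $P$ is diffuse, then $Z_c=1/(2\theta)$, and there are positive constants $c,C,C'$ such that
$$P(\omega)\le Ce^{-c\,n(\omega)}\quad\text{for all }\omega,\qquad a_n\sim C'n^{-3/2}.$$
2. If $P$ is frozen, then $\limsup_{n(\omega)\to\infty}P(\omega)^{1/n(\omega)}=1$.
3. If $Z_c>1/(2\theta)$, then $P$ is frozen and $a_{n+1}/a_n$ does not tend to 1. In particular, $a_n$ is not asymptotic to a positive multiple of any power of $n$.

The critical vector is random, so we need estimates that hold for all $Z$ at once.

**Lemma 2.** Almost surely, the following hold for every $Z$.

1. If $Z\in D$ and $Z^{f(\omega)}\le Ce^{-c\,n(\omega)}$ on $\Omega$ for some $c,C>0$, then $a_n-\bar a_n$ decays exponentially.
2. For each $\epsilon\in(0,1)$, we have $a_n\ge(1-\epsilon)\bar a_n$ for infinitely many $n$.

**Proof.** (1) Let $\mathbf n$ be a vector of terminal counts with sum $n\ge2$. Let $X_{\mathbf n}$ be the number of objects with these counts, and $X'_{\mathbf n}$ the number of ordered pairs of objects with these counts in total. Given $\mathcal F_{n-1}$, the variable $X_{\mathbf n}$ is binomial with parameters $X'_{\mathbf n}$ and $\theta$. By Hoeffding's inequality,

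$$|X_{\mathbf n}-\theta X'_{\mathbf n}|\le n\sqrt{X'_{\mathbf n}}$$

except with probability at most $2e^{-2n^2}$. So almost surely this holds for all but finitely many $\mathbf n$. This event does not involve $Z$.

The product $Z_SZ^{f(\alpha)}Z^{f(\alpha')}$ has the same value $w_{\mathbf n}$ for all the pairs counted by $X'_{\mathbf n}$, and
$$a_n-\bar a_n=\sum_{\mathbf n}(X_{\mathbf n}-\theta X'_{\mathbf n})\,w_{\mathbf n}.$$
If $X'_{\mathbf n}>0$, then $X'_{\mathbf n}w_{\mathbf n}\le Z_SW(Z)^2$ and $w_{\mathbf n}\le Z_SC^2e^{-cn}$. Hence $\sqrt{X'_{\mathbf n}}\,w_{\mathbf n}\le Z_SW(Z)Ce^{-cn/2}$. The sum has at most $(n+1)^{|T|}$ terms, which proves (1).

(2) Fix $Z$. We have $0\le a_n\le\bar a_n/\theta$, so (2.4) gives
$$\mathbb P\big(a_n\ge(1-\epsilon)\bar a_n\mid\mathcal F_{n-1}\big)\ge\epsilon\theta.$$
The inequality therefore fails for all $n\in(J,2J]$ with probability at most $(1-\epsilon\theta)^J$.

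Apply this to the $O(J^{2|\mathcal T|})$ vectors with $\log Z_t\in J^{-2}\mathbb Z\cap[-R,R]$ for all $t$. By the Borel–Cantelli lemma, almost surely, for all integers $R$, all rational $\epsilon$ and all large $J$, each of these vectors satisfies the inequality at some $n\in(J,2J]$. Moving a vector to a nearest grid point changes $a_n$ and $\bar a_n$, for $n\le2J$, by factors of at most $e^{4/J}$. Since $\epsilon$ is arbitrary, (2) follows. □

**Proof of Proposition 3.** The function $\log\phi$ is convex on $(0,\infty)$ and finite on $[1,\infty)$. By monotone convergence, its right derivative at 1 is $\log Z_c-H$.

(1) Suppose this derivative is negative. By convexity, $\phi(\beta)\ge\phi(1)$ for $\beta<1$. So (4.1) gives $\phi(1)=1$, that is, $Z_c=1/(2\theta)$. Also $\phi(\beta)<1$ for some $\beta>1$. By Proposition 1, the vector $Z^\beta$ is interior to $D$, which gives the exponential bound on $P(\omega)$.

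Let $g(\zeta)=\sum a_n\zeta^n=(1-p_c)\zeta G(\rho\zeta)$. Its radius of convergence is 1, and $g(1)=1$. Since $\theta Z_c=1/2$,

$$\Delta(\zeta):=(1-g(\zeta))^2=1-2\sum_{n\ge1}(a_n-\bar a_n)\zeta^n .$$

By Lemma 2, $\Delta$ is analytic in a disc of radius greater than 1. Because $a_1>0$, its only zero in the closed unit disc is $\zeta=1$. This zero has order at most 2, since $1-g(\zeta)\ge a_1(1-\zeta)$ on $[0,1]$.

If the order were 2, then $g$ would extend analytically across 1. This contradicts Pringsheim's theorem, which says that a series with non-negative coefficients is singular at its radius of convergence. So the zero is simple, and
$$1-g(\zeta)=\sqrt{1-\zeta}\,\psi(\zeta),$$
where $\psi$ is analytic in a disc of radius greater than 1 and $\psi(1)>0$. By Darboux's method [5, Chapter VI], $a_n\sim\psi(1)\,n^{-3/2}/(2\sqrt\pi)$.

(2) Suppose the derivative is non-negative. Convexity and (4.1) give $\phi\ge1$ on all of $(0,\infty)$. By Proposition 1, no power $Z^\beta$ with $\beta>0$ is interior to $D$. But there are at most $(4|T|)^n$ objects of size $n$. If $P(\omega)\le Ce^{-c\,n(\omega)}$ held with $c>0$, the vector $2Z^\beta$ would lie in $D$ for large $\beta$. Hence no such bound holds.

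(3) By (1), $P$ is frozen. If $a_{n+1}/a_n\to1$, then for every $k$,
$$\liminf_n\ \bar a_n/a_n\ge2\theta Z_c\sum_{j\le k}a_j.$$
Letting $k\to\infty$ gives $\liminf\bar a_n/a_n\ge2\theta Z_c>1$, contrary to Lemma 2(2). □

By Corollary 1, $P$ is always diffuse when $\theta\ge1/2$. We do not determine the size distribution in the frozen case.

**Example 1.** Let $q$ be uniform. Then $P(\omega)$ is a constant times $y^{n(\omega)}$, and $y<1$ because $\Omega$ is infinite. So $P$ is diffuse.

Suppose further that there is only one terminal. Then $\rho<1$, and $Z_c=\rho G(\rho)$ gives

$$\sum_{\omega\in\Omega}\rho^{n(\omega)}=\frac1{2\theta},\qquad p_c=1-2\theta\rho .$$

The sum of $4^{-n(\omega)}$ over all binary trees is $1/2$, so $\rho>1/4$. For a bound in the other direction, list the objects as $\omega_0,\omega_1,\dots$ in order of size. Daughters come earlier in the list, so $n(\omega_i)\le2^i$. Hence $\rho\le x_\theta$, where $x_\theta\in(0,1)$ solves $\sum_{i\ge0}x_\theta^{2^i}=1/(2\theta)$. Therefore, almost surely on $I$,

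$$1-2\theta x_\theta\ \le\ p_c\ <\ 1-\theta/2 .$$

Neither bound can be improved. If $x<x_\theta$, apply Lemma 1 to the balanced binary trees of [2, Example 1], with terminal coordinate 1 and $Z_S=x$. It shows that $\mathbb P(I,\ \rho\ge x)>0$. If $x>1/4$, apply it to the set of all binary trees. For large $n$ we have $xG(x)>1/(2\theta)$ on $A_n$, so $\rho<x$ almost surely on $I\cap A_n$, an event of positive probability. For $\theta=1/2$, the two bounds are $0.433\ldots$ and $0.75$. □

**Example 2.** Let $\theta<1/2$ and $T=\{\sigma,\tau\}$. Let $\Omega^0$ consist of $\sigma$ and the balanced trees all of whose leaves are $\tau$. Take $Z_S=1$, $Z_\sigma=y$ and $Z_\tau=\epsilon$, where $1<y<1/(2\theta)$ and $\epsilon$ is so small that

$$m^0(Z)=2\theta\Big(y+\sum_{i\ge0}\epsilon^{2^i}\Big)<1.$$

By Lemma 1, with positive probability $I$ occurs and $Z\in D$. Then $Z^\beta\in D$ for every $\beta\ge1$. The probability measure $Z^{\beta f(\omega)}/W(Z^\beta)$ is compositional for its own type frequencies. It has $q(\tau)/q(\sigma)=(\epsilon/y)^\beta$, and its ratio in (2.1) is $W(Z^\beta)\ge y^\beta$. Hence $Z_c(q)\to\infty$ as $q(\tau)\to0$.

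Thus, with positive probability, one and the same system is diffuse for uniform $q$ and falls under Proposition 3(3) for all small $q(\tau)$. □

## 6 Several Nonterminal Types

With several types, a closed domain of convergence does not by itself prevent a system from being good.

**Proposition 4.**

1. If $2|\mathcal N|\sum_{t\in\mathcal N}\theta_t>1$, then almost surely on $I$ the system is not good.
2. Suppose there is one terminal and there are two labels, each with one attribute and binding probability $\theta$. If $\theta$ is small enough, then with positive probability the system is infinite and good.

**Proof of (1).** Let $d=|\mathcal N|$ and $c=1/(2d)$. Give the terminals total mass $u<1/2$, and put $Q(t)=(1-u)/d\ge c$ for $t\in\mathcal N$. Suppose $P(\omega)=Z^{f(\omega)}$ is compositional. By Proposition 1, there is $\beta\in(0,1]$ with $m(Z^\beta)\le1$.

By (2.1), $Z_t\ge c$ for $t\in\mathcal N$. Also $W(Z^\beta)\ge\sum_{t\in\mathcal N}Q(t)^\beta\ge dc^\beta$. Therefore
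$$2d\,c^{2\beta}\sum_t\theta_t\le1,$$
which forces $\beta\ge\beta_0$ for some $\beta_0>0$ independent of $u$. Since $W(Z^\beta)\ge1$, we also have $2\theta_tZ_t^\beta\le1$. So the $Z_t$ are bounded by a constant independent of $u$. For small $u$, (2.3) gives $1=W(Z)\le2u<1$, a contradiction. □

The construction for (2) is a pair of types each of which suppresses the other, an idea borrowed from the genetic toggle switch [7].

**Proof of (2).** Call the terminal $\tau$ and the labels $L$ and $M$. Give weight $x^iy^j$ to an object with $i$ nodes labeled $L$ and $j$ nodes labeled $M$. Let $F_L(x,y)$ and $F_M(x,y)$ be the total weights of the objects with root label $L$ and $M$. With $x=Q(\tau)Z_L$ and $y=Q(\tau)Z_M$, (2.2) shows that it suffices to solve

$$F_L(x,y)=r,\qquad F_M(x,y)=r'\tag{6.1}$$

for all $r,r'>0$.

*The system to be imitated.* Let $h(x)=\sum_{i=1}^kC_ix^i$, where the $C_i$ are the Catalan numbers and $k$ is so large that $h_0=h(1/2)\ge16$. Note that $h(1/4)\le1$. Call a tree *$L$-pure* if it has between 1 and $k$ nonterminal nodes, all labeled $L$, and define *$M$-pure* likewise. The *core* consists of

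- $\tau$ and the pure trees;
- the trees $M(\alpha,\alpha')$ with $\alpha,\alpha'$ both $L$-pure;
- the trees $L(\alpha,\alpha')$ with $\alpha,\alpha'$ both $M$-pure.

Let $\Omega^0$ be the core together with the chain $\omega_0=\tau$, $\omega_{i+1}=L(\omega_i,M(\tau,\tau))$. The weight of $\omega_i$ is $(xy)^i$. So $\Omega^0$ has finite total weight at the two points $(2,1/4)$ and $(1/4,2)$, and for small $\theta$ we have $m^0<1$ at both.

By Lemma 1, there is an $n$, larger than all sizes in the core, for which the following has positive probability: $I$ and $A_n$ occur, and at each of the two points the objects of size greater than $n$ have total weight less than 1. We work on this event.

*Control of the large objects.* An object of size greater than $n$ has $2^i4^{-j}<1$ and $4^{-i}2^j<1$, so $i<2j$ and $j<2i$. On the region
$$U=\{x,y\ge0:\ x^2y\le1/8,\ xy^2\le1/8\}$$
its weight satisfies

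$$x^iy^j=(x^2y)^{(2i-j)/3}(xy^2)^{(2j-i)/3}\le2^{-i-j}\le\tfrac12\big(2^i4^{-j}+4^{-i}2^j\big).$$

Also $xy\le1/4$ on $U$. Hence the series converge uniformly on $U$, and

$$F_L=h(x)+xh(y)^2+E_L,\qquad F_M=h(y)+yh(x)^2+E_M,\qquad 0\le E_L,E_M\le2.$$

Moreover $F_L(0,y)=0$ and $F_M(x,0)=0$.

*Solving the equations.* By the Poincaré–Miranda theorem [10], (6.1) has a solution in any rectangle contained in $U$ for which $F_L\le r$ on the left side, $F_L\ge r$ on the right side, $F_M\le r'$ on the bottom and $F_M\ge r'$ on the top. Such a solution has $x,y>0$.

If $r,r'\le h_0$, the square $[0,1/2]^2$ has these properties. Otherwise, since the estimates are symmetric, we may assume $r\ge r'$ and $r>h_0$. Define $x_0,x_1,y_1$ by
$$h(x_0)=r/2,\qquad h(x_1)=r,\qquad y_1=4/r.$$
Then $y_1<1/4$ and $x_1>1/2$. For $x\ge1/2$ we have $h(x)\ge2h_0x$ and $h(x)\ge4(h_0-\frac12)x^2$. So $x_1\le r/32$ and $x_1y_1^2\le x_1^2y_1\le1/8$. Thus the rectangle $[x_0,x_1]\times[0,y_1]$ lies in $U$. On its sides,

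$$F_L(x_0,y)\le\frac r2+\frac r{32}+2<r\le F_L(x_1,y),$$
$$F_M(x,0)=0<r'\le r=y_1h(x_0)^2\le F_M(x,y_1).$$

So (6.1) is solvable in this case too. □

**Corollary 2.** Suppose each $B_l(\alpha,\alpha')$ is uniformly distributed on $\mathcal S_l\cup\{0\}$. Then, whatever the finite sets $T$, $N$ and $\mathcal S_l$, almost surely on $I$ the system is not good.

**Proof.** Here $\sum_t\theta_t\ge1/2$. Apply Proposition 2 if $|\mathcal N|=1$, and Proposition 4(1) otherwise. □

## Bibliography

[1] J. D. Biggins. Chernoff's theorem in the branching random walk. *J. Appl. Probab.* 14, 630–636. 1977.

[2] Z. Chi. *Probability Models for Complex Systems*, Chapter 3: Composition Systems. PhD Thesis, Brown University. 1998.

[3] E. DeGiuli. Random language model. *Phys. Rev. Lett.* 122, 128301. 2019.

[4] B. Derrida and H. Spohn. Polymers on disordered trees, spin glasses, and traveling waves. *J. Stat. Phys.* 51, 817–840. 1988.

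[5] P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press. 2009.

[6] P. Flajolet, P. Sipala, and J.-M. Steyaert. Analytic variations on the common subexpression problem. *Proceedings of ICALP*, LNCS 443, 220–234. 1990.

[7] T. S. Gardner, C. R. Cantor, and J. J. Collins. Construction of a genetic toggle switch in *Escherichia coli*. *Nature* 403, 339–342. 2000.

[8] S. Geman, D. F. Potter, and Z. Chi. Composition systems. *Quart. Appl. Math.* 60, 707–736. 2002.

[9] A. Giorlandino, E. De Giuli, and S. Goldt. Phase structure of the Random Language Model. arXiv:2606.28103. 2026.

[10] W. Kulpa. The Poincaré–Miranda theorem. *Amer. Math. Monthly* 104, 545–550. 1997.

[11] R. Lyons and R. Pemantle. Random walk in a random environment and first-passage percolation on trees. *Ann. Probab.* 20, 125–136. 1992.

## Appendix

We prove Proposition 1 and Lemma 1. The proposition rests on a criterion for divergence and a criterion for convergence.

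**Lemma 3.** Almost surely on $I$, every $Z$ with $m(Z^\beta)>1$ for all $\beta\in(0,1]$ has $W(Z)=\infty$.

**Proof.** We first construct an almost sure event that does not involve $Z$.

Let $F\subset\Theta$ be finite and non-empty. A *step* $e$ consists of a type $t=(l,b)$, a tree $\alpha\in F$ and a side. Applied to a tree $\omega$, it yields $l(\alpha,\omega)$ or $l(\omega,\alpha)$ according to the side. It *succeeds* if the corresponding value of $B_l$ is $b$. Put $\theta_e=\theta_t$.

Fix non-negative integers $k=(k_e)$ with sum $J\ge1$, and a tree $\omega$ larger than every member of $F$. The *children* of $\omega$ are the trees reached from it by $J$ consecutive successful steps, each step $e$ being used $k_e$ times.

From a tree reached from $\omega$, one recovers the labels, sides and attached trees by descending along the larger daughter. So different successful sequences give different trees, and different descendants of $\omega$ use disjoint families of binding variables to produce their children. The generation sizes $X_j$ therefore form a Galton–Watson process, independent of $\mathcal F_{n(\omega)}$. Its offspring distribution is bounded, does not depend on $\omega$, and has mean

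$$\lambda=\frac{J!}{\prod_ek_e!}\prod_e\theta_e^{k_e}.$$

Suppose $\lambda>1$. Then $X_j/\lambda^j$ is a martingale bounded in $L^2$, so it has a positive limit with some probability $\pi>0$. Call $\omega$ *fertile* in that case, and let $\Gamma$ be the event that some object is fertile.

For large $n$, we have $\mathbb P(\Gamma\mid\mathcal F_n)\ge\pi$ whenever an object of size $n$ exists. On $I$ this happens for infinitely many $n$. By Lévy's zero–one law, $\Gamma$ occurs almost surely on $I$. There are countably many pairs $(F,k)$, so we may assume that each pair with $\lambda>1$ has a fertile object.

Now let $Z$ be as in the lemma. For finite $F\subset\Omega$, put $v_e=Z_tZ^{f(\alpha)}$ and

$$m_F(\beta)=\sum_e\theta_ev_e^\beta=2z(Z^\beta)\sum_{\alpha\in F}Z^{\beta f(\alpha)}.$$

As $F$ increases to $\Omega$, these continuous functions increase to $m(Z^\beta)$ for $\beta>0$, and to $\infty$ for $\beta=0$. By compactness, some $F$ has $m_F>1$ on all of $[0,1]$. Let $\beta$ minimize $m_F$ on this interval, and put

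$$\nu_e=\frac{\theta_ev_e^\beta}{m_F(\beta)},\qquad d=\sum_e\nu_e\log v_e,\qquad h=\sum_e\nu_e\log\frac{\theta_e}{\nu_e}.$$

Since $d=(\log m_F)'(\beta)$, minimality gives $\beta d\le0\le(1-\beta)d$. Therefore

$$h=\log m_F(\beta)-\beta d>0,\qquad h+d=\log m_F(\beta)+(1-\beta)d>0.$$

Let $V=\prod_ev_e^{k_e}$. As $J\to\infty$ with $k/J\to\nu$, Stirling's formula gives $J^{-1}\log\lambda\to h$, while $J^{-1}\log V\to d$. So we can choose $k$ with $\lambda>1$ and $\lambda V>1$. The $j$th generation of a fertile object $\omega$ then consists of objects with total weight $X_jV^jZ^{f(\omega)}$, which tends to infinity. □

For the remaining arguments, write $\mu_n=2z(Z)a_n(Z)$ and $s_n=\mu_1+\dots+\mu_n$, so that $s_n\uparrow m(Z)$. By (2.4),

$$\mathbb E[\mu_n\mid\mathcal F_{n-1}]\le\sum_{j\le n/2}\mu_j\mu_{n-j}\qquad(n\ge2).\tag{A1}$$

**Lemma 4.** Almost surely, every $Z$ with $m(Z)<1$ is interior to $D$.

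**Proof.** Fix positive integers $k,R$ and a rational $\eta\in(0,1)$. Put
$$K=|\mathcal T|+2,\qquad \delta=2^{-K-2}\eta,\qquad \mathcal B=\{Z:|\log Z_t|\le R\text{ for all }t\}.$$
Below, the constants $C$ and $i_0$ may depend on $k,R,\eta$, but not on $Z\in\mathcal B$.

*A moment bound.* Fix $Z\in\mathcal B$. Let $\chi_n$ be the indicator of the event

$$\sum_{j<n}\mu_j\le1-\eta,\qquad\sum_{k<j<n}\mu_j\le\delta .$$

It is $\mathcal F_{n-1}$-measurable and non-increasing in $n$. Let $\Sigma_J=\sum_{n\le J}n^K\chi_n\mu_n$, which is a bounded random variable. Apply (A1), write $n=i+j$ with $j\le i$, and use $\chi_{i+j}\le\chi_i\chi_{j+1}$. This gives

$$\mathbb E\Sigma_J\le\mu_1+\mathbb E\sum_{i\le J}\chi_i\mu_i\sum_{j\le i}(i+j)^K\chi_{j+1}\mu_j .$$

Separate the terms $j\le k$ from the terms $j>k$. By the definition of $\chi$, the inner sum is at most
$$(1-\eta)(i+k)^K+\delta(2i)^K,$$
and this is at most $(1-\eta/2)\,i^K$ for $i\ge i_0$. The terms with $i<i_0$ are bounded by a constant. Hence $\mathbb E\Sigma_J\le C+(1-\eta/2)\mathbb E\Sigma_J$, and so

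$$\mathbb E\Sigma_\infty\le2C/\eta.\tag{A2}$$

*A grid.* For $n\ge k$, let $E_n(Z)$ be the event that

$$s_n\le1-2\eta,\qquad s_n-s_k\le\delta/2,\qquad m(Z)=\infty .$$

On this event, let $n'$ be the first index with $s_{n'}-s_n>\delta/2$. Then $\chi_i=1$ for all $i\le n'$, so $\Sigma_\infty\ge n^K\delta/2$. By (A2), $\mathbb P(E_n(Z))=O(n^{-K})$ uniformly on $\mathcal B$.

Let $\mathcal B_n$ be the set of $Z\in\mathcal B$ with $\log Z_t\in n^{-1}\mathbb Z$ for all $t$. It has $O(n^{K-2})$ elements. By the Borel–Cantelli lemma, almost surely, for all $k,R,\eta$ and all large $n$, none of the events $E_n(Z')$ with $Z'\in\mathcal B_n$ occurs.

*An arbitrary vector.* Let $m(Z)<1$. Choose $R$ so that $Z$ is interior to $\mathcal B$. Then choose $\eta$ with $m(Z)\le1-3\eta$, and then $k$ with $e^2\sum_{j>k}\mu_j(Z)\le\delta/2$. For large $n$, take $Z'\in\mathcal B_n$ with
$$0<\log Z'_t-\log Z_t\le1/n\quad\text{for all }t.$$

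The polynomial $\mu_j$ has non-negative coefficients and degree $2j$. So $\mu_j(Z')\le e^2\mu_j(Z)$ for $j\le n$, and hence $s_n(Z')-s_k(Z')\le\delta/2$. Also $s_k(Z')\to s_k(Z)$ as $n\to\infty$, so $s_n(Z')\le1-2\eta$ for large $n$. Since $E_n(Z')$ does not occur, $m(Z')<\infty$. Thus $Z'\in D$ and $Z'>Z$. □

**Proof of Proposition 1.** If $m(Z^\beta)\le1$ for some $\beta\in(0,1]$, then $Z^\beta\in D$, and so $Z\in D$ by Remark 2. The converse is Lemma 3. This proves (1).

Suppose $m(Z^\beta)<1$ for some $\beta\in(0,1]$. By Lemma 4, there is $Z'>Z$ with $(Z')^\beta\in D$. Then $Z'\in D$, and $Z$ is interior. Conversely, if $Z'\in D$ and $Z'>Z$, then (1) gives a $\beta$ with $m(Z^\beta)<m((Z')^\beta)\le1$. This proves (2).

Finally, let vectors $Z^{(j)}\in D$ converge to $Z$. By (1), choose $\beta_j\in(0,1]$ with $m((Z^{(j)})^{\beta_j})\le1$. Along a subsequence, $\beta_j\to\beta\in[0,1]$, and Fatou's lemma gives $m(Z^\beta)\le1$. We cannot have $\beta=0$, because $m(1,\dots,1)=\infty$ on $I$. Hence $Z\in D$. □

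**Proof of Lemma 1.** The event $A_n$ prescribes the values of finitely many binding variables, so it has positive probability.

(1) Take an object of $\Omega^0$ of size $n$, and let $F$ be the set of smaller objects of $\Omega^0$. Starting from the chosen object, apply steps of one fixed type $t$ on one fixed side, attaching any member of $F$. As in Lemma 3, the successful steps generate a Galton–Watson process independent of $\mathcal F_n$. Its offspring distribution is binomial with parameters $|F|$ and $\theta_t$. Since $|F|\to\infty$, its survival probability tends to 1.

(2) Choose $\eta>0$ with $m^0(Z)\le1-2\eta$, and let $\mu_i^0$ be the analogue of $\mu_i$ for $\Omega^0$. Let $\chi_i$ now be the indicator of $s_{i-1}\le1-\eta$, and put $\Sigma_J=\sum_{n<i\le J}\chi_i\mu_i$. By (A1),

$$\mathbb E[\Sigma_J\mid A_n]\le\mathbb E\Big[\sum_{j\le i,\ n<i+j\le J}\chi_{i+j}\,\mu_i\mu_j\ \Big|\ A_n\Big].$$

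The terms with $i\le n$ have $i>n/2$, and on $A_n$ they sum to at most $\epsilon_n=\sum_{i>n/2}\mu_i^0$. The terms with $i>n$ sum to at most $(1-\eta)\Sigma_J$. Hence
$$\mathbb E[\Sigma_\infty\mid A_n]\le\epsilon_n/\eta\to0.$$

If $A_n$ occurs and $\Sigma_\infty\le\eta$, induction shows that $\chi_i=1$ for all $i$, so that $\Sigma_\infty=2z(Z)\sum_{i>n}a_i$. Markov's inequality completes the proof. □
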